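# On the global convergence of the spectral residual algorithm SRAND2 for convexly constrained nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the global convergence theorem for the derivative-free algorithm SRAND2 from smooth unconstrained systems to locally Lipschitz systems on any closed convex set, limit points on the boundary included. For continuously differentiable systems with a feasible solution, whose Jacobian has norm at most $L$ and symmetric part at least $\mu I$ with $\mu>0$, we deduce linear convergence when $L/\mu$ is below an explicit constant. The constant is $\sqrt2$ in general, $3+2\sqrt2$ for symmetric Jacobians, $((1+\sqrt5)/2)^{5/2}$ for affine systems and $17+12\sqrt2$ for symmetric affine systems. Counterexamples on half-spaces show that none of the four can be increased. A modified linesearch, with the same trial points and cost per trial, removes the restriction on $L/\mu$.

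**Keywords** Nonlinear systems of equations · Convex constraints · Spectral residual methods · Global convergence · Nonmonotone linesearch

## 1 Introduction

This paper concerns the spectral residual method SRAND2 of Papini, Porcelli and Sgattoni [14], applied to the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $\Omega$ is nonempty, closed and convex. For $\Omega=\mathbb R^n$ and continuously differentiable $F$, their main result [14, Theorem 3] states that each limit point $x^*$ of the iterates is a zero of $F$ or satisfies

$$\langle\nabla f(x^*),F(x^*)\rangle=0,\qquad f=\tfrac12\|F\|^2. \tag{2}$$

Hence $x^*$ is a solution if the Jacobian $J(x^*)$ is definite. In [14, Sect. 5] they outline a projected version for (1), observe that the theorem persists at interior limit points, and leave the boundary case open.

We treat that case. Our main theorem says that at every limit point, for a sign $s$ with $s\langle\nabla f(x^*),F(x^*)\rangle\ge0$, there is a vector $\nu$ normal to $\Omega$ at $x^*$ such that

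$$\langle\nabla f(x^*),\,sF(x^*)+\nu\rangle=0,\qquad \langle\nu,\,sF(x^*)+\nu\rangle\le0. \tag{3}$$

At interior points $\nu=0$, and (3) becomes (2). No constraint qualification is needed, and $F$ may be merely locally Lipschitz if $\nabla f$ is replaced by a generalized gradient.

Condition (3) lets us determine when definiteness still forces convergence to a solution. Suppose that (1) is solvable, that $F$ is continuously differentiable, and that for some $0<\mu\le L$

$$\langle J(x)v,v\rangle\ge\mu\|v\|^2,\qquad \|J(x)\|\le L\qquad\text{for all }x\in\Omega,\ v\in\mathbb R^n. \tag{4}$$

We prove that the projected algorithm converges linearly to the solution whenever $L/\mu<\kappa^*$, with $\kappa^*$ as in Table 1. For every larger bound on $L/\mu$ and every choice of the parameters, we construct a problem on a half-space where it fails from an open set of starting points. We also give a variant of the linesearch that retains (2) at interior limit points and solves (1) under (4) for every value of $L/\mu$.

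**Table 1** The constants $\kappa^*$, with $\varphi=(1+\sqrt5)/2$

| | $F$ nonlinear | $F$ affine |
|---|---|---|
| general $J$ | $\sqrt2\approx1.41$ | $\varphi^{5/2}\approx3.33$ |
| symmetric $J$ | $3+2\sqrt2\approx5.83$ | $17+12\sqrt2\approx33.97$ |

Spectral residual methods move along $\pm F(x_k)$ with a Barzilai–Borwein-type coefficient, so they need neither derivatives nor linear solves. Conditions of type (2) go back to La Cruz, Martínez and Raydan [9]. Later work on the unconstrained problem includes stepsize rules [12], complexity bounds [6], and stationarity results obtained by adding random directions [1].

Projected residual methods were proposed in [8, 13], and related quasi-Newton methods in [5, 11]. We know of no earlier result that determines when a definite Jacobian suffices for norm descent along projected residuals. For monotone systems, hyperplane projection methods converge with no restriction on conditioning [7, 16], but they use different steps and their analysis rests on monotonicity.

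Section 2 describes the algorithm and its variant. Section 3 contains the convergence results, and Sect. 4 shows their sharpness. Section 5 lists the remaining questions.

### Notations

Norms are Euclidean, $F_k=F(x_k)$, and $P$ is the Euclidean projection onto $\Omega$. The normal cone at $x\in\Omega$ is
$$N(x)=\{\nu:\langle\nu,z-x\rangle\le0\text{ for all }z\in\Omega\};$$
its graph is closed. Positive definite matrices need not be symmetric. We write $\partial F$ for Clarke's generalized Jacobian, which equals $\{J\}$ for continuously differentiable $F$. The angle between nonzero vectors is $\angle(u,v)\in[0,\pi]$; it satisfies the triangle inequality.

## 2 The projected SRAND2 algorithm

Given $x_k\in\Omega$, the trial points are
$$x_k(t)=P(x_k-tF_k),\qquad t=\pm\lambda\beta_k,$$
where $\beta_k$ is the spectral coefficient and $\lambda\in(0,1]$. Each trial point receives a merit value $R_k(t)$, which is compared with the current value $\rho_k$ through the tests

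$$R_k(t)\le(1-\alpha(1+\lambda^2))\rho_k, \tag{5}$$

$$R_k(t)\le(1+\eta_k-\alpha\lambda^2)\rho_k. \tag{6}$$

The summable slack $\eta_k$ comes from the approximate norm descent rule of Li and Fukushima [10].

> **Algorithm 2.1**
>
> Take $x_0\in\Omega$, $0<\beta_{\min}<\beta_{\max}$, $\alpha,\sigma\in(0,1)$, and positive $\eta_k$ with $\sum_k\eta_k\le\eta<\infty$. Put $\rho_0=\|F_0\|$. For $k=0,1,\dots$:
>
> 1. Stop if $\rho_k=0$. Otherwise pick $\beta_k$ with $|\beta_k|\in[\beta_{\min},\beta_{\max}]$.
> 2. For $\lambda=1,\sigma,\sigma^2,\dots$, test (5) at $t=\lambda\beta_k$ and $t=-\lambda\beta_k$, then test (6) in the same order. Exit at the first success.
> 3. With the successful $\lambda$ and $t$, put $\lambda_k=\lambda$, $x_{k+1}=x_k(t)$ and $\rho_{k+1}=R_k(t)$.

By **SRAND2** we mean Algorithm 2.1 with $R_k(t)=\|F(x_k(t))\|$, so that $\rho_k=\|F_k\|$. This is the projected method of [14, Sect. 5], except that we also allow $\beta_0<0$.

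We shall use the following property of $P$. For $x\in\Omega$ and $\tau>0$, write $y=P(x-\tau v)$ as $y=x-\tau(v+\nu)$. Then

$$\nu\in N(y),\qquad\langle\nu,v+\nu\rangle\le0,\qquad\|v+\nu\|\le\|v\|. \tag{7}$$

The first relation characterizes the projection. The second is $\langle\nu,x-y\rangle\le0$, and the third holds because $P$ is nonexpansive.

The variant **SRAND2-N** uses this normal vector, which is available at no extra cost. It keeps $R_k(t)=\|F(x_k(t))\|$ for $t<0$, while for $t>0$ it sets

$$R_k(t)=\min\{\|F(x_k(t))\|,\ \|F(x_k(t))+r_k(t)-F_k\|\},\qquad r_k(t)=\frac{x_k-x_k(t)}{t}.$$

The two algorithms coincide when $\Omega=\mathbb R^n$. By (7), $r_k(t)-F_k\in N(x_k(t))$, so SRAND2-N maintains

$$\rho_k=\|F_k+w_k\|\quad\text{for some }w_k\in N(x_k). \tag{8}$$

Since $x_k=P(x_k+tw_k)$ and $P$ is nonexpansive, for $t>0$ we have

$$\|r_k(t)\|\le\rho_k,\qquad R_k(t)\le\|r_k(t)+F(x_k(t))-F_k\|. \tag{9}$$

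If $F$ is continuous, both algorithms therefore satisfy $\limsup_{t\downarrow0}R_k(t)\le\rho_k$, and Step 2 terminates because $\eta_k\rho_k>0$. If they stop at Step 1, SRAND2 has found a solution and SRAND2-N a point with $-F_k\in N(x_k)$. From now on we consider infinite sequences.

## 3 Global convergence analysis

After two lemmas we prove the main result, Theorem 1. Theorems 2 and 3 draw its consequences for convergence to solutions, and Theorem 4 concerns SRAND2-N. All of them hold for every admissible choice of $\beta_k$. The first lemma is essentially [14, Theorems 1 and 2].

**Lemma 1** *For both algorithms, $\{\rho_k\}$ converges and is bounded by $\rho_0\exp(\eta)$. If its limit is positive, then $\lambda_k\to0$. If $\liminf\lambda_k>0$, then $\rho_k\to0$ Q-linearly.*

*Proof* Test (5) implies (6), so $\rho_{k+1}\le\exp(\eta_k-\alpha\lambda_k^2)\rho_k$. This gives the last claim. It also shows that $\rho_k\exp(-\sum_{j<k}\eta_j)$ is nonincreasing and that $\rho_k\le\rho_0\exp(\eta-\alpha\sum_{j<k}\lambda_j^2)$, which give the others. □

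As in [9, 14], we examine the last rejected steplength. We need the following consequence of the mean value theorem and the upper semicontinuity of $\partial F$ [3, Propositions 2.6.2 and 2.6.5]. If $F$ is locally Lipschitz and $x_k,y_k\to x^*$, then
$$F(y_k)-F(x_k)=V_k(y_k-x_k)$$
for a bounded sequence of matrices $V_k$ whose limit points lie in the compact convex set $\partial F(x^*)$.

**Lemma 2** *Let $F$ be locally Lipschitz and let $\{x_k\}$ be generated by SRAND2. Suppose that $x_k\to x^*$, $\lambda_k\to0$ and $u_k=F_k/\|F_k\|\to u$ along an infinite index set $K$. Then for each $s\in\{-1,1\}$ there are $V\in\partial F(x^*)$ and $\nu\in N(x^*)$ such that*

$$\langle\nu,su+\nu\rangle\le0,\qquad\langle V^Tu,su+\nu\rangle\le0. \tag{10}$$

*If also $(x_k-x^*)/\|F_k\|\to e$ along $K$, then $\nu$ can be chosen with $\langle\nu,e\rangle\ge0$.*

*Proof* For large $k\in K$, the value $\bar\lambda_k=\lambda_k/\sigma\le1$ was rejected with both signs. Put $t_k=\bar\lambda_k|\beta_k|$, which tends to zero, and write
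$$y_k=x_k(st_k)=x_k-t_k\|F_k\|\,d_k,\qquad d_k=su_k+\nu_k.$$
By (7), $\nu_k\in N(y_k)$, $\langle\nu_k,d_k\rangle\le0$ and $\|d_k\|\le1$. Thus $y_k\to x^*$ and $F(y_k)=\|F_k\|(u_k-t_kV_kd_k)$, with $V_k$ as above.

The failure of (6) gives $\|u_k-t_kV_kd_k\|>1-\alpha\bar\lambda_k^2>0$. Squaring and dividing by $2t_k$, we find

$$\langle V_k^Tu_k,d_k\rangle\le\frac{t_k}2\|V_k\|^2+\frac{\alpha\bar\lambda_k}{\beta_{\min}}. \tag{11}$$

Passing to a subsequence on which $V_k\to V$ and $\nu_k\to\nu$ yields (10). For the last claim, divide $\langle\nu_k,y_k-x^*\rangle\ge0$ by $\|F_k\|$ and take the same limit. □

**Theorem 1** *Let $F$ be locally Lipschitz, let $\Omega$ be closed and convex, and let $x^*$ be a limit point of a sequence generated by SRAND2. Then either $F(x^*)=0$, or there are $V\in\partial F(x^*)$, $s\in\{-1,1\}$ and $\nu\in N(x^*)$ such that $g=V^TF(x^*)$ satisfies*

$$\langle g,sF(x^*)+\nu\rangle=0,\qquad\langle\nu,sF(x^*)+\nu\rangle\le0,\qquad s\langle g,F(x^*)\rangle\ge0. \tag{12}$$

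*If $F$ is continuously differentiable, then $g=\nabla f(x^*)$.*

*Proof* Let $F^*=F(x^*)\ne0$. By Lemma 1, $\lambda_k\to0$. If $\langle V^TF^*,F^*\rangle=0$ for some $V\in\partial F(x^*)$, take $\nu=0$.

Otherwise, by convexity of $\partial F(x^*)$, all these numbers have the same sign $s$. Apply Lemma 2 with this sign and rescale by $\|F^*\|$. We obtain $g=V^TF^*$ and $\nu'\in N(x^*)$ with
$$\langle\nu',sF^*+\nu'\rangle\le0,\qquad\langle g,sF^*+\nu'\rangle\le0<\langle g,sF^*\rangle.$$
Choose $\xi\in(0,1]$ with $\langle g,sF^*+\xi\nu'\rangle=0$, and put $\nu=\xi\nu'$. Then $\langle\nu,sF^*+\nu\rangle\le\xi\langle\nu',sF^*+\nu'\rangle\le0$. □

To apply the theorem we eliminate $\nu$. For nonzero vectors $e,u,g$, let
$$\Pi(e,u,g)=\angle(u,g)+\angle(e,u)+\angle(e,g)$$
be the perimeter of the spherical triangle formed by their directions.

**Lemma 3** *Let $e,u,g$ be nonzero.*

(i) *If some $\nu$ satisfies $\langle\nu,e\rangle\ge0$, $\langle\nu,u+\nu\rangle\le0$ and $\langle g,u+\nu\rangle\le0$, then $\Pi(e,u,g)\ge\pi$.*

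(ii) *If $\langle e,u\rangle>0$, $\langle g,u\rangle>0$ and $\Pi(e,u,g)>\pi$, then some unit vector $\nu$ satisfies*
$$\langle\nu,e\rangle=0,\qquad \langle\nu,u\rangle<0,\qquad \langle g,(I-\nu\nu^T)u\rangle<0.$$

(iii) *We have $\Pi(e,u,g)<\pi$ if, for some $a,b>0$,*
$$D(a,b):=a^2\|e\|^2+b^2\|u\|^2+\|g\|^2-2ab\langle e,u\rangle-2b\langle u,g\rangle-2a\langle e,g\rangle<0.$$

*Proof* Write $\theta_1=\angle(u,g)$, $\theta_2=\angle(e,u)$ and $\theta_3=\angle(e,g)$.

(i) If $\theta_1\ge\pi/2$ or $\theta_2\ge\pi/2$, the triangle inequality gives the claim. Otherwise put $\omega=u+2\nu$. The assumptions yield
$$\|\omega\|\le\|u\|,\qquad\langle e,\omega\rangle\ge\langle e,u\rangle>0,\qquad\langle g,\omega\rangle\le-\langle g,u\rangle<0.$$
Therefore $\pi-\theta_1\le\angle(g,\omega)\le\theta_3+\angle(e,\omega)\le\theta_3+\theta_2$.

(ii) Normalize $e,u,g$. Since $\theta_1,\theta_2<\pi/2$ and $\pi-\theta_1-\theta_2<\theta_3\le\theta_1+\theta_2$, we have
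$$0<\theta_3<\pi,\qquad\pi-\theta_1<\theta_2+\theta_3<\pi+\theta_1.$$
Write $g=e\cos\theta_3+e'\sin\theta_3$ with a unit vector $e'\perp e$, and put $\omega=e\cos\theta_2-e'\sin\theta_2$. Then
$$\langle g,\omega\rangle=\cos(\theta_2+\theta_3)<-\langle g,u\rangle,$$
so $\omega\ne u$. The vector $\nu=(\omega-u)/\|\omega-u\|$ satisfies $\langle\nu,e\rangle=0$, $\langle\nu,u\rangle<0$ and $(I-\nu\nu^T)u=(u+\omega)/2$. The claim follows.

(iii) This is a form of Wolstenholme's classical inequality. If $\Pi\ge\pi$, choose $\psi_i\in[0,\theta_i]$ with sum $\pi$. The angles $\pi-\psi_i$ sum to $2\pi$, so they are the mutual angles of three planar vectors of lengths $a\|e\|$, $b\|u\|$, $\|g\|$. Since $\cos\psi_i\ge\cos\theta_i$, the squared norm of the sum of these vectors is at most $D(a,b)$. Hence $D(a,b)\ge0$. □

**Corollary 1** *Let $F$ be continuously differentiable and let $x^*$ be a limit point of SRAND2 with $\nabla f(x^*)\ne0$. Then, for both signs,*

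$$\Pi\big(x^*-z,\ \pm F(x^*),\ \nabla f(x^*)\big)\ge\pi\qquad\text{for all }z\in\Omega\setminus\{x^*\}. \tag{13}$$

*Proof* Apply Lemma 3(i). For $u=sF(x^*)$ use the vector $\nu$ of (12), and for $u=-sF(x^*)$ use $\nu=0$. □

Near a solution, (13) becomes a condition on the Jacobian. For a nonsingular matrix $A$, define
$$\Theta(A)=\max_{\|e\|=1}\Pi(e,Ae,A^TAe).$$

**Theorem 2** *Let $F$ be continuously differentiable and let $\bar x$ solve (1). Suppose that $A=J(\bar x)$ is nonsingular and that $\Theta(sA)<\pi$ for some $s\in\{-1,1\}$. Then $\bar x$ has a neighbourhood $U$ such that every SRAND2 sequence with a limit point in $U$ converges to $\bar x$, with $\liminf\lambda_k>0$ and $\|F_k\|\to0$ Q-linearly. If $F$ is affine, this conclusion holds for every $x_0\in\Omega$.*

*Proof* With $e=x-\bar x$ we have $F(x)=Ae+o(\|e\|)$ and $\nabla f(x)=A^TAe+o(\|e\|)$. Hence $\nabla f(x)\ne0$ and $\Pi(e,sF(x),\nabla f(x))<\pi$ for all $x\ne\bar x$ in some neighbourhood $U$. By (13) with $z=\bar x$, the only possible limit point in $U$ is $\bar x$. For affine $F$ we may take $U=\mathbb R^n$, and a limit point exists because $\{F_k\}$ is bounded.

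Let $\bar x$ be a limit point. Then $F_k\to0$ by Lemma 1, so $\|x_{k+1}-x_k\|\to0$. For small $\varepsilon>0$, $\|F\|$ is bounded away from zero on the shell $\varepsilon\le\|x-\bar x\|\le2\varepsilon$. Eventually the iterates neither enter nor cross this shell, and therefore $x_k\to\bar x$.

Suppose that $\lambda_k\to0$ along a subsequence, on which we may assume $F_k/\|F_k\|\to u$. Then $(x_k-\bar x)/\|F_k\|\to e:=A^{-1}u$. Lemmas 2 and 3(i) give $\Pi(e,sAe,A^TAe)\ge\pi$, a contradiction. The rate now follows from Lemma 1. □

**Theorem 3** *Let $F$ be continuously differentiable and satisfy (4), and let $\bar x$ solve (1). Suppose that $\kappa=L/\mu<\kappa^*$, where $\kappa^*$ is an entry of Table 1 that applies to $F$. Then for every $x_0\in\Omega$ the SRAND2 iterates converge to $\bar x$, the number of $F$-evaluations per iteration is bounded, and $\|F_k\|\to0$ Q-linearly.*

*Proof* The iterates are bounded, because $\mu\|x_k-\bar x\|\le\|F_k\|$. For $x\in\Omega$ and $e=x-\bar x$ we have
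$$F(x)=Ae,\qquad\nabla f(x)=B^TAe,\qquad A=\int_0^1J(\bar x+\tau e)\,d\tau,\qquad B=J(x).$$
Both matrices satisfy the bounds in (4). They are symmetric if $J$ is, and equal if $F$ is affine. By Corollary 1 and Theorem 2, it suffices to prove $\Pi(e,u,g)<\pi$ for all matrices with these properties and all $e\neq0$, where $u=Ae$ and $g=B^Tu$.

*Nonlinear, general.* The cosines of $\angle(e,u)$ and $\angle(u,g)$ are at least $1/\kappa>1/\sqrt2$. Hence $\Pi\le2\angle(e,u)+2\angle(u,g)<\pi$.

*Nonlinear, symmetric.* The matrix $(A-\mu I)(LI-A)$ is positive semidefinite, which gives the Kantorovich bound
$$(\mu+L)\langle e,Ae\rangle\ge\|Ae\|^2+\mu L\|e\|^2\ge2\sqrt{\mu L}\,\|e\|\|Ae\|.$$
The same holds for $B$. The two cosines are thus at least $2\sqrt\kappa/(1+\kappa)$, which exceeds $1/\sqrt2$ when $\kappa<3+2\sqrt2$. We conclude as before.

*Affine, symmetric.* Angles do not change when $A$ is multiplied by a positive number, so assume that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. In Lemma 3(iii) we have $D(1,b)=\langle e,p(A)e\rangle$, where
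$$p(\xi)=\xi^2\big[(\xi+\xi^{-1}-b)^2-4\big].$$
On the spectrum, $\xi+\xi^{-1}\in[2,m]$ with $m=\kappa^{1/2}+\kappa^{-1/2}$. The condition $\kappa<17+12\sqrt2$ means $m<6$. With $b=1+m/2$, the polynomial $p$ is then negative on the spectrum, so $D(1,b)<0$.

*Affine, general.* Scale $A$ so that $\mu=1$. Then $H=A^TA$ has spectrum in $[1,\kappa^2]$, and
$$\langle e,u\rangle\ge\|e\|^2,\qquad\langle u,g\rangle\ge\|u\|^2=\langle e,g\rangle.$$
Hence $D(a,b)\le\langle e,q(H)e\rangle$, where
$$q(\xi)=\xi^2+(b^2-2b-2a)\xi+a^2-2ab.$$
For $a=\varphi^4$ and $b=\varphi^2$, the identity $\varphi^2=\varphi+1$ gives $q(\xi)=(\xi-1)(\xi-\varphi^5)$ and $\partial q(1)/\partial a=4\varphi>0$. Since $\kappa^2<\varphi^5$, a slight decrease of $a$ makes both $q(1)$ and $q(\kappa^2)$ negative. By convexity, $q<0$ on $[1,\kappa^2]$, so $D(a,b)<0$. □

We now show that SRAND2-N needs no bound on $L/\mu$.

**Theorem 4** *Let $F$ be continuously differentiable and let $\{x_k\}$ be generated by SRAND2-N.*

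(i) *At every limit point $x^*$ there is $r\in F(x^*)+N(x^*)$ with $\langle J(x^*)r,r\rangle\le0$. If $x^*$ is interior to $\Omega$, then (2) holds.*

(ii) *If $F$ is monotone on $\Omega$ and $J(x^*)$ is positive definite at a limit point $x^*$, then $x_k\to x^*$ R-linearly, and $F$ has no zero in $\Omega\setminus\{x^*\}$.*

(iii) *If (4) holds and $\bar x$ solves (1), then $x_k\to\bar x$ R-linearly for every $x_0\in\Omega$.*

*Proof* Suppose first that $x_k\to x^*$ and $\lambda_k\to0$ along some index set. For large $k$ in this set, put $\bar\lambda_k=\lambda_k/\sigma$, $t_k=\bar\lambda_k|\beta_k|$ and $r_k=r_k(t_k)$. By (9) and the failure of (6), there are matrices $V_k\to J(x^*)$ with
$$\|r_k-t_kV_kr_k\|>(1-\alpha\bar\lambda_k^2)\rho_k\ge(1-\alpha\bar\lambda_k^2)\|r_k\|.$$
Thus $r_k\ne0$, and the computation leading to (11) gives

$$\limsup_k\frac{\langle J(x^*)r_k,r_k\rangle}{\|r_k\|^2}\le0. \tag{14}$$

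(i) If $\rho_k\to0$, then (8) gives $-F(x^*)\in N(x^*)$. We take $r=0$; at an interior point this means $F(x^*)=0$. Otherwise $\lambda_k\to0$. The vectors $r_k\in F_k+N(x_k(t_k))$ are bounded by (9), and by (14) any of their limit points serves as $r$.

In the latter case, suppose that $x^*$ is interior. For large indices of the subsequence, $x_k$ and $x_k(\pm t_k)$ are interior too, so $\rho_k=\|F_k\|$ and $R_k(\pm t_k)=\|F(x_k(\pm t_k))\|$. The proof of Lemma 2 then applies with $\nu=0$, and the two signs in (10) give (2).

(ii) By (i), $r=0$, so $\langle F(x^*),z-x^*\rangle\ge0$ for all $z\in\Omega$. Choose $c,\varepsilon>0$ such that $\langle J(x)v,v\rangle\ge c\|v\|^2$ whenever $\|x-x^*\|\le\varepsilon$. Integrate along the segment from $x^*$ to $z\in\Omega$, using monotonicity on the part outside this ball. This gives

$$\langle F(z),z-x^*\rangle\ge c\|z-x^*\|\min\{\|z-x^*\|,\varepsilon\}. \tag{15}$$

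In particular $F(z)\ne0$ for $z\neq x^*$. Since $\langle w_k,x_k-x^*\rangle\ge0$, relations (8) and (15) imply

$$\rho_k\ge c\min\{\|x_k-x^*\|,\varepsilon\}. \tag{16}$$

As $J(x^*)$ is positive definite, (14) shows that $\lambda_k$ cannot tend to zero along a subsequence converging to $x^*$. Hence $\rho_k\to0$ by Lemma 1, and $x_k\to x^*$ by (16). Using (14) again gives $\liminf\lambda_k>0$, and Lemma 1 with (16) gives the rate.

(iii) We have $\mu\|x_k-\bar x\|^2\le\langle F_k+w_k,x_k-\bar x\rangle\le\rho_k\|x_k-\bar x\|$. So the iterates are bounded, and (ii) applies. □

**Remark 1** SRAND2 is unchanged when $(F,\beta_k)$ is replaced by $(-F,-\beta_k)$, so Theorem 3 also covers negative definite Jacobians. SRAND2-N must be applied to $-F$ in that case. Without monotonicity or solvability, it may approach a point with $-F(x^*)\in N(x^*)$ that is not a zero.

**Remark 2** The corrected residual in SRAND2-N is standard in forward–backward splitting [15]. The distance from $0$ to $F(x)+N(x)$ serves as a potential for extragradient methods in [2]. Fukushima [4] obtained descent under positive definiteness with another merit function, the regularized gap function. What Theorem 4 adds is that such a guarantee can be had with the trial points of SRAND2, while keeping (2) at interior limit points for nonmonotone $F$.

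## 4 Illustration by counterexamples

We first prove a converse to Corollary 1. It uses only approximate norm descent, so no other rule for choosing the steplengths can avoid it while keeping that property.

**Theorem 5** *Let $F$ be continuously differentiable. Suppose that $e=\hat x-z$, $u=F(\hat x)$ and $g=\nabla f(\hat x)$ satisfy $\langle e,u\rangle>0$, $\langle g,u\rangle>0$ and $\Pi(e,u,g)>\pi$. Then there are a half-space $\Omega$, with $\hat x$ and $z$ on its boundary, and $\delta>0$ with the following property. If $x_0\in\Omega$, $\|x_0-\hat x\|\le\delta$, and*

$$x_{k+1}=P(x_k-t_kF_k),\qquad |t_k|\le\delta,\qquad\|F_{k+1}\|\le(1+\zeta_k)\|F_k\|, \tag{17}$$

*where $\zeta_k\ge0$ and $\sum_k\zeta_k\le\delta$, then $\{x_k\}$ converges to a point at which $F\ne0$. If $F$ is affine, the bound on $|t_k|$ can be dropped.*

*Proof* Take $\nu$ from Lemma 3(ii), and put
$$Q=I-\nu\nu^T,\qquad h(x)=\langle\nu,\hat x-x\rangle,\qquad\Omega=\{x:h(x)\ge0\}.$$
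Let $G=\nabla f/\|F\|$ be the gradient of $\|F\|$. By continuity there are a closed ball $\mathcal B$ centred at $\hat x$ and constants $0<c\le C$ such that
$$\|F\|,\quad\langle G,F\rangle,\quad-\langle G,QF\rangle,\quad-\langle\nu,F\rangle$$
all lie in $[c,C]$ on $\mathcal B$.

Let $x_k\in\mathcal B\cap\Omega$. If $t_k\le0$, the step points into $\Omega$. If $t_k>0$, the projected path follows $-F_k$ until it meets the boundary and then follows $-QF_k$. Thus
$$x_{k+1}-x_k=(p_k-a_k)F_k-b_kQF_k,$$
where $p_k,a_k,b_k\ge0$ have sum $|t_k|$, and $a_k=b_k=0$ whenever $p_k>0$.

Moreover,
$$\|F_{k+1}\|-\|F_k\|\ge\langle G(x_k),x_{k+1}-x_k\rangle-\tfrac c2|t_k|.$$
For affine $F$ this holds for every $t_k$, by convexity of $\|F\|$. In general it holds for $|t_k|\le\delta$ with $\delta$ small, by uniform continuity of $G$ near $\mathcal B$. We deduce

$$\tfrac c2(p_k+b_k)\le C\zeta_k+2Ca_k,\qquad h(x_{k+1})-h(x_k)\le Cp_k-ca_k. \tag{18}$$

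Suppose that $x_0,\dots,x_m\in\mathcal B$, and take sums over $k\le m$. The first inequality in (18), at the indices with $p_k>0$, gives $\sum p_k\le2C\delta/c$. The second gives $c\sum a_k\le\delta+C\sum p_k$, because $h(x_0)\le\delta$ and $h(x_{m+1})\ge0$. The first then gives $\frac c2\sum b_k\le C\delta+2C\sum a_k$.

Hence $\sum|t_k|\le C'\delta$, with $C'$ independent of $m$ and $\delta$, and $\|x_{m+1}-\hat x\|\le(1+CC')\delta$. For small $\delta$, induction keeps all iterates in $\mathcal B$. The sequence has finite length, so it converges in $\mathcal B$, where $F\ne0$. □

Tilting $\nu$ slightly towards $e$ preserves the strict inequalities used in the proof. So $z$ may also be placed in the interior of $\Omega$.

**Theorem 6** (i) *Let $F(x)=A(x-\bar x)$, with $A$ positive definite and $\Theta(A)>\pi$. There are a half-space $\Omega$ with $\bar x$ on its boundary, an open set $W\subset\Omega$ with $\bar x$ in its closure, and $\delta>0$ with the following property. If $x_0\in W$ and $\eta\le\delta$, then SRAND2 converges to a non-solution, whatever the other parameters and the $\beta_k$.*

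(ii) *Fix a class in Table 1, a number $\kappa>\kappa^*$, and any parameters $\alpha,\sigma,\beta_{\min},\beta_{\max},\{\eta_k\}$. There are a smooth map in that class satisfying (4) with $L/\mu\le\kappa$, a half-space containing its zero, and a nonempty open set of starting points from which SRAND2 converges to a non-solution for all admissible $\beta_k$. One can take $n=3$ in the affine cases and $n=2$ in the others.*

*Proof* (i) Choose $e$ attaining $\Theta(A)$, and apply Theorem 5 with $z=\bar x$, $\hat x=\bar x+e$ and $\zeta_k=\eta_k$. Dilations about $\bar x$ preserve $\Omega$, the recursion and the norm inequality in (17). So we may take for $W$ the union of all dilates of the interior of $\{x\in\Omega:\|x-\hat x\|\le\delta\}$.

(ii) It suffices to find a map $F$ in the class, satisfying (4) on $\mathbb R^n$ with $F(0)=0$, and a point $e$ such that $u=F(e)$ and $g=\nabla f(e)$ give $\Pi(e,u,g)>\pi$. Theorem 5 then applies with $\hat x=e$ and $z=0$. Indeed, for $\gamma>0$, every SRAND2 sequence for $\gamma F$ satisfies the recursion and the norm inequality in (17) for $F$, with
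$$|t_k|\le\gamma\beta_{\max},\qquad\zeta_k=\min\{\eta_k,\gamma L\beta_{\max}\}.$$
By dominated convergence, $\sum\zeta_k\to0$ as $\gamma\to0$. So $\gamma F$ is the required map for small $\gamma$.

In the affine cases we use a simple criterion. Three acute angles $\theta_i$ with cosines $c_i$ have sum greater than $\pi$ exactly when $c_3+c_1c_2<\sin\theta_1\sin\theta_2$, that is, when

$$E:=c_1^2+c_2^2+c_3^2+2c_1c_2c_3<1. \tag{19}$$

*Affine, symmetric.* Let $F(x)=Ax$, with
$$A=\operatorname{diag}(\kappa^{-1/2},1,\kappa^{1/2}),\qquad u=\tfrac12(1,\sqrt2,1)^T,\qquad e=A^{-1}u,\qquad g=Au.$$
Put $m=\kappa^{1/2}+\kappa^{-1/2}$, so that $m>6$. Then
$$\|e\|=\|g\|=m/2,\qquad \langle e,u\rangle=\langle g,u\rangle=(m+2)/4,\qquad \langle e,g\rangle=1.$$
Hence $c_1=c_2=(m+2)/(2m)$ and $c_3=4/m^2$, and
$$E-1=(1+c_3)(2c_1^2+c_3-1)=-(1+c_3)\frac{(m-6)(m+2)}{2m^2}<0.$$

*Affine, general.* Let $F(x)=Ax$ with $A=I+S$, where $S$ is a $3\times3$ skew-symmetric matrix with $\|S\|^2=\kappa^2-1$. Then $\mu=1$, $L=\kappa$, and $H=A^TA$ has eigenvalues $1,\kappa^2,\kappa^2$. Choose a unit vector $e$ with $\langle e,He\rangle=M:=\varphi^3$, which lies in $(1,\kappa^2)$. Since $(H-I)(H-\kappa^2I)=0$,
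$$\langle e,u\rangle=1,\qquad\|u\|^2=\langle u,g\rangle=\langle e,g\rangle=M,\qquad\|g\|^2=M+\kappa^2(M-1).$$
Thus $E=1/M+M(M+3)/\|g\|^2$, and (19) is equivalent to
$$\kappa^2>M\Big(\frac{M+1}{M-1}\Big)^2=\varphi^5.$$

*Nonlinear cases.* Fix $\kappa'\in(\kappa^*,\kappa)$. In the general case, let $A$ be the planar rotation by $\theta=\arccos(1/\kappa')$, let $B=A^T$, and take any $e\ne0$.

In the symmetric case, let $A=\operatorname{diag}(1,\kappa')$ and $e=(\sqrt{\kappa'},1)^T$. The angle $\theta=\angle(e,Ae)$ has cosine $2\sqrt{\kappa'}/(1+\kappa')$. Let $T$ be the rotation taking the direction of $e$ to that of $Ae$, and put $B=TAT^T$.

In both cases $\pi/4<\theta<\pi/2$, and the directions of $e$, $Ae$, $B^TAe$ are obtained by successive equal rotations. Hence $\Pi(e,Ae,B^TAe)=4\theta>\pi$. All convex combinations of $A$ and $B$ satisfy the bounds in (4) with common constants of ratio $\kappa'$.

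It remains to join the two matrices. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $y=x-e$, put
$$\chi(x)=\psi\big(\varepsilon\log(2\|y\|/\|e\|)\big),\qquad\chi(e)=1.$$
This function is smooth, equals $1$ near $e$ and vanishes near $0$. Also $\|y\|\|\nabla\chi\|+\|y\|^2\|\nabla^2\chi\|=O(\varepsilon)$ uniformly in $x$. In the general and symmetric cases respectively, define
$$F(x)=Ax+\chi(x)(B-A)y,\qquad F(x)=Ax+\tfrac12\nabla\big[\chi(x)\langle(B-A)y,y\rangle\big].$$
Then $F(0)=0$, $F(e)=Ae$, $J(e)=B$, and $J=(1-\chi)A+\chi B+O(\varepsilon)$ uniformly. In the second case $J$ is symmetric. For small $\varepsilon>0$, (4) holds on $\mathbb R^2$ with $L/\mu\le\kappa$. □

**Remark 3** The affine examples need $n\ge3$. If $A$ is positive definite, the vectors $e$, $Ae$, $A^TAe$ form pairwise acute angles. In the plane, $\Pi$ is then twice the largest of these angles, so $\Theta(A)<\pi$ and Theorem 2 applies whatever the conditioning.

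## 5 Conclusions and outlook

The orthogonality theorem of [14] extends to locally Lipschitz systems on closed convex sets once the residual is corrected by a normal vector. On the boundary, a definite Jacobian no longer guarantees that a limit point is a solution. For solvable affine systems with a positive definite matrix $A$, convergence on all convex sets holds if $\Theta(A)<\pi$ and can fail if $\Theta(A)>\pi$. In terms of $L/\mu$ alone, the best constants are those of Table 1, and SRAND2-N removes this restriction.

We have not treated the borderline cases $\Theta(A)=\pi$ and $L/\mu=\kappa^*$, and we have not tested SRAND2-N numerically. It would also be useful to know whether larger constants hold on boxes when the Jacobian has a prescribed sign pattern.
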